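# The cost of ignoring an ignorable mechanism: minimax imputation in the Gaussian functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a functional linear model with $n$ completely observed Gaussian curves, covariance eigenvalues of order $j^{-\alpha}$ with $\alpha>1$, a slope in a ball, and Gaussian errors. At least $N$ responses are observed, where $N\le n/2$. The others are missing at random in Rubin's sense: the pattern may depend on all the curves and on the observed responses. No positivity condition is imposed. Let $r_N\asymp N^{-\alpha/(\alpha+1)}$ be the rate for a complete sample of size $N$. We prove that the minimax mean square imputation error, over slopes and mechanisms, has order $\min\{1,(n/N)^2r_N\}$. Mechanisms that collect the responses in two waves already force this rate on every procedure based on the final database. If the wave of each response is recorded, the rate with $B$ waves becomes $\min\{1,\ r_N+\min(B^2,N^{1/(\alpha+1)})\,n^2/N^3\}$. This second rate is proved for every fixed $B$, and uniformly in $B$ when $\alpha\ge4/3$. Information that does not enter the likelihood of the slope can therefore decide whether uniformly consistent imputation is possible.

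*Keywords:* Functional linear model, Missing at random, Ignorability, Regression imputation, Minimax rates.

*2020 MSC:* 62R10, 62D10, 62C20.

## 1. Introduction

Prediction from a functional covariate is well understood when the sample is complete, and optimal rates are given in [3, 5]. We work with the model

$$Y=\langle\theta,X\rangle+\varepsilon, \tag{1}$$

where $X$ takes its values in a separable Hilbert space $H$, the slope $\theta\in H$ is unknown, and $\varepsilon$ is independent of $X$.

When some responses are missing at random (MAR), estimation of their mean is studied in [6]. Crambes and Henchiri [4] impute them by principal component regression on the complete cases. They assume nothing about the mechanism beyond MAR, and they allow the proportion of observed responses to vanish. In their rates the mechanism appears only through the number of missing values. This raises a basic question: how accurately can one impute when MAR is all that is known?

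In [4], the availability of a response depends on the curve of the same unit. Rubin's definition [16, 17] concerns the whole sample, and also permits dependence on the observed responses of other units. Such dependence occurs whenever a first wave of measurements guides the choice of a second, as in responsive surveys [7]. The mechanism is still called ignorable, because it factors out of the likelihood. It is known to affect sampling distributions and standard errors [9, 16]. We ask whether it affects the rate of convergence.

For Gaussian curves with polynomially decaying eigenvalues and Gaussian errors, we show that it does. The worst-case error is the complete-data error divided by the square of the response rate, until it reaches order one. Two waves suffice to cause this loss, and no analysis of the final database avoids it. Yet if the two waves are labelled, a simple estimator reduces the loss to an additive term, which is negligible at any fixed response rate. This term grows like the square of the number of waves until the labels become useless. For a growing number of waves, our upper bound needs a restriction that holds whenever $\alpha\ge4/3$.

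The closest earlier results concern adaptively collected data. In [10, 13], the error for one regression coordinate, normalized by the realized design, can be inflated by a factor of the dimension; see also [12]. There the covariates themselves are constructed sequentially. Here they are an i.i.d. sample, the mechanism only chooses which responses are seen, and the loss is the ordinary imputation error. Robins and Ritov [15] showed that ignoring known selection probabilities can prevent uniformly consistent estimation of a mean when the regression is unrestricted. Our separation concerns the regression function itself, in a correctly specified linear model. Minimax results are also available for i.i.d. sampling under covariate shift [14] and for missingness that depends on unobserved values [19]. We know of no earlier result giving either of our two rates for mechanisms that depend on observed responses.

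Section 2 defines the mechanisms and estimators and states the results. Section 3 illustrates the rates. Proofs are in Section 4.

## 2. Imputation of the missing responses

### 2.1. Principal components

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)$, and write $\mathbf X=(X_1,\dots,X_n)$. The covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $v_j$. The scores are $\xi_{ij}=\lambda_j^{-1/2}\langle X_i,v_j\rangle$. For $T\subset\{1,\dots,n\}$, put

$$\Gamma_T=\frac1{|T|}\sum_{i\in T}\langle X_i,\cdot\rangle X_i,\qquad \widehat\Gamma=\Gamma_{\{1,\dots,n\}}.$$

Let $\widehat\Pi_k$ be the projection onto the first $k$ eigenfunctions of $\widehat\Gamma$. For a positive operator $A$, write $\|u\|_A^2=\langle Au,u\rangle$.

### 2.2. Missing data mechanisms

Let $S$ be the set of units whose response is observed. A mechanism is a kernel $q$ giving the law of $S$ conditionally on all curves and responses. It belongs to $\mathcal M_{\rm MAR}$ if, for every set $s$,

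$$q(s\mid\mathbf X,Y_1,\dots,Y_n)=q(s\mid\mathbf X,Y_s),\qquad Y_s=(Y_i)_{i\in s}. \tag{2}$$

This is Rubin's condition, in the form called everywhere MAR in [17].

A mechanism belongs to $\mathcal M_B$ if $S$ is the union of disjoint, possibly empty, waves $S_1,\dots,S_B$. The wave $S_b$ is drawn using only $\mathbf X$, the earlier waves and their responses. Summing over the possible divisions of $s$ into waves shows that (2) holds. The mechanisms of [4] belong to $\mathcal M_1$.

The risk of imputed values $Y_{i,imp}$ is

$$\mathbb E_{\theta,q}\Big[\mathbb 1_{\{|S|\ge N\}}\ \frac1n\sum_{i\notin S}\big(Y_{i,imp}-\langle\theta,X_i\rangle\big)^2\Big]. \tag{3}$$

The indicator allows the number of observed responses to be random. We take the supremum of (3) over $\|\theta\|\le1$ and $q\in\mathcal M$, and then the infimum over one of two classes of procedures.

- $\mathcal R^{\rm pool}(\mathcal M)$ is the infimum over all, possibly randomized, functions of the final database $(\mathbf X,S,Y_S)$. These include complete case regression, multiple imputation, and methods that fit response probabilities to this database.
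- $\mathcal R^{\rm wave}(\mathcal M_B)$ is the infimum over procedures that may also use $S_1,\dots,S_B$.

### 2.3. Imputation principle and main results

We make two assumptions.

**(A.1)** $X$ is centered Gaussian, and $c_\lambda j^{-\alpha}\le\lambda_j\le C_\lambda j^{-\alpha}$ for some $\alpha>1$ and $c_\lambda,C_\lambda>0$.

**(A.2)** $\varepsilon\sim\mathcal N(0,1)$ and $\|\theta\|\le1$.

Other fixed values of the variance and radius reduce to (A.2) by rescaling. Positive constants $c,C,N_0$ depend only on $\alpha,c_\lambda,C_\lambda$, and $\asymp$ denotes equality up to such constants. Set

$$k=\lfloor N^{1/(\alpha+1)}\rfloor,\qquad r_N=k/N\asymp k^{-\alpha}.$$

Our first estimator is complete case ridge regression:

$$\widehat\theta=(|S|\Gamma_S+kI)^{-1}\sum_{i\in S}Y_iX_i. \tag{4}$$

The second uses the waves. Keep the first $N$ observed responses, ordered by wave and then by index. Let $T_b$ be the part of $S_b$ that is kept, and put $N_b=|T_b|$ and $\mathcal B=\{b:N_b\ge N/(2B)\}$. Define

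$$\widehat\theta_b=(\Gamma_{T_b}+N^{-1}I)^{-1}\frac1{N_b}\sum_{i\in T_b}Y_iX_i,\qquad
\widetilde\theta=\widehat\Pi_k\,\frac{\sum_{b\in\mathcal B}N_b\widehat\theta_b}{\sum_{b\in\mathcal B}N_b}. \tag{5}$$

The idea of fitting batches separately appears in [21], and that of averaging undersmoothed ridge estimators in [22].

Each estimator is finally replaced by a nearest point of the unit ball for $\|\cdot\|_{\widehat\Gamma}$. We impute $Y_i$ by the inner product of this point with $X_i$. Neither procedure uses $\Gamma$ or $q$.

**Theorem 2.1.** *Under (A.1)–(A.2), for $N\ge N_0$ and $n\ge2N$,*

$$\mathcal R^{\rm pool}(\mathcal M_2)\asymp\mathcal R^{\rm pool}(\mathcal M_{\rm MAR})\asymp\min\Big\{1,\ \frac{n^2}{N^2}\,r_N\Big\}.$$

*The upper bound is attained by (4).*

**Theorem 2.2.** *Under (A.1)–(A.2), for $N\ge N_0$, $n\ge2N$ and $B\ge1$,*

$$\mathcal R^{\rm wave}(\mathcal M_B)\ge c\,\min\Big\{1,\ r_N+\min(B^2,k)\,\frac{n^2}{N^3}\Big\}.$$

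*The reverse inequality, with $C$ in place of $c$, holds if $\alpha\ge4/3$, or if $B\le N^{1-1/\alpha}/\log^4N$, or if $B^2\ge k$. It is attained by (5) when $B^2<k$, and by (4) otherwise.*

**Remark 1.** For a fixed $q\in\mathcal M_B$, the law of the wave labels given $(\mathbf X,S,Y_S)$ does not depend on $\theta$. The final database is therefore sufficient. A statistician who knew $q$ could simulate the labels and attain the upper bound of Theorem 2.2. Theorem 2.1 describes what happens when both the mechanism and the labels are discarded.

**Remark 2.** The lower bounds hold even if $\Gamma$ is known. They concern the worst pair $(\theta,q)$ in a product parameter space, and the mechanisms used give some curves no chance of being selected. We make no such claim under a positivity assumption.

### 2.4. Prediction of future values

For a new curve, the excess mean square prediction error of an estimator $\bar\theta$ is $\|\bar\theta-\theta\|_\Gamma^2$.

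**Theorem 2.3.** *Theorems 2.1 and 2.2 remain true, under the same conditions, if the imputation loss in (3) is replaced by $\|\bar\theta-\theta\|_\Gamma^2$.*

## 3. Illustration

Table 1 lists consequences of the theorems for a fixed number $B\ge2$ of waves, as $N\to\infty$.

*Table 1: Minimax imputation error with and without wave labels.*

| | Final database only | Waves recorded |
|---|---|---|
| Order when $N=\rho n$, with $\rho\le1/2$ fixed | $\rho^{-2}r_N$ | $r_N$ |
| Tends to zero if and only if | $N/n^{(2\alpha+2)/(3\alpha+2)}\to\infty$ | $N/n^{2/3}\to\infty$ |
| Has order $r_N$ if and only if | $N\gtrsim n$ | $N\gtrsim n^{(2\alpha+2)/(2\alpha+3)}$ |

**Example 1.** Let $X$ be Brownian motion, as in the first simulation model of [4], so that $\alpha=2$. Take two waves and $N=\lfloor n^{3/4}\rfloor$. With labels, the minimax error has order $n^{-1/4}$. Without them, it stays bounded away from zero.

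## 4. Proof of the results

Terms $o(1)$ refer to $N\to\infty$, uniformly in $n\ge2N$ and $B$. We use Gaussian concentration, Bernstein's inequality and bounds on Gaussian matrices as in [20]. Standard inequalities between total variation (TV), Kullback–Leibler (KL) and $\chi^2$ divergences are in [18].

### 4.1. Proof of Theorem 2.1: upper bound

The following lemma shows that selection can damage only a few directions.

**Lemma 4.1.** *Each statement below holds with probability at least $1-Cn^{-2}$.*

*(a) Let $g_1,\dots,g_n$ be i.i.d. $\mathcal N(0,I_K)$. For all $T$ with $m=|T|\ge CK\log^2n$ and all $j\le K$, the $j$th smallest eigenvalue of $m^{-1}\sum_{i\in T}g_ig_i^\top$ is at least $c(m/n)^{2/j}$.*

*(b) Fix $0<\nu\le1$. For all $T$ with $m=|T|\ge C\nu^{-1/\alpha}\log^3n$ and all $j\ge1$, there is a closed subspace of $H$ of codimension less than $j$ on which*

$$\|u\|^2_{\Gamma+\widehat\Gamma}\le C(n/m)^{2/j}\,\|u\|^2_{\Gamma_T+\nu I}.$$

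The imputation loss is at most the squared $\widehat\Gamma$-distance to $\theta$. Projection onto the unit ball does not increase this squared distance, and makes it at most $4\operatorname{tr}\widehat\Gamma$. So the risk is always at most $C$, and we may assume $n\le N^2$. By Cauchy–Schwarz, events of probability $Cn^{-2}$ contribute at most $C/n$. These reductions also apply to (5).

Put $V=|S|\Gamma_S$ and $U=\sum_{i\in S}\varepsilon_iX_i$. By (2), the density of $(S,Y_S)$ given $\mathbf X$ is $q(s\mid\mathbf X,y_s)\prod_{i\in s}\phi(y_i-\langle\theta,X_i\rangle)$, where $\phi$ is the standard normal density. Thus $\exp(\langle h,U\rangle-\|h\|_V^2/2)$ is the likelihood ratio of $\theta+h$ to $\theta$, and has conditional mean one.

As in the method of mixtures [1], integrate $h$ against $\mathcal N(0,k^{-1}I)$ on the span of the curves. This gives $\mathbb Ee^{Q/2}=1$, where

$$Q=\|U\|^2_{(V+kI)^{-1}}-\log\det(I+V/k).$$

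In particular, $\mathbb EQ_+\le2$.

Suppose $m=|S|\ge N$. Concavity of the logarithm and of $\log\det$ gives

$$\log\det(I+V/k)\le\frac mN\log\det(I+\Gamma_S/r_N)\le\frac mN D,$$

where

$$D=\sum_j\log(1+\lambda_j/r_N)+\max_{i\le n}\|X_i\|^2_{(\Gamma+r_NI)^{-1}}.$$

By (A.1) and Gaussian concentration, $\mathbb ED\le C(k+\log n)\le Ck$.

We have $\widehat\theta-\theta=(V+kI)^{-1}(U-k\theta)$ and $V+kI\succeq N(\Gamma_S+r_NI)$. Lemma 4.1(b), with $\nu=r_N$ and $j=1$, yields

$$\|\widehat\theta-\theta\|^2_{\widehat\Gamma}\le\frac{Cn^2}{m^2N}\|\widehat\theta-\theta\|^2_{V+kI}\le\frac{Cn^2}{m^2N}\Big(k+Q_++\frac mND\Big)\le\frac{Cn^2}{N^3}(k+Q_++D).$$

Taking expectations proves the upper bound.

### 4.2. Proof of Theorem 2.1: lower bound

Write $z_i=(\xi_{i2},\dots,\xi_{i,k+1})$. For $\Delta\ge0$ with $\Delta^2\le\lambda_1/2$ and $\eta\in\mathbb R^k$, define $\theta_{\pm,\eta}$ in the span of $v_1,\dots,v_{k+1}$ by

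$$\langle\theta_{\pm,\eta},X_i\rangle=\pm\Delta\xi_{i1}+\eta\cdot z_i .$$

Since $\lambda_{k+1}\ge cr_N$, there is a constant $\epsilon_0\in(0,1]$ such that $|\eta|^2\le4\epsilon_0r_N$ implies $\|\theta_{\pm,\eta}\|\le1$.

**Lemma 4.2.** *The following hold for both the imputation loss and the prediction loss.*

*(a) For the mechanism $S=\{1,\dots,N\}$, the minimax risk is at least $cr_N$.*

*(b) Let $P_\pm$ be the law of the available data when $\eta$ is drawn from a prior, the slope is $\theta_{\pm,\eta}$, and the mechanism is some $q_{\pm,\eta}\in\mathcal M$. Suppose that, for both signs, $|\eta|^2\le4\epsilon_0r_N$ and $N\le|S|\le n/2$ with probability $1-o(1)$. If $\mathrm{TV}(P_+,P_-)\le1/2$, the minimax risk over $\mathcal M$ is at least $c\Delta^2$.*

**Lemma 4.3.** *There are $t_0>0$ and bounded measurable functions $\omega,g_+,g_-$ of $(t,w_+,w_-)\in[-t_0,t_0]\times\mathbb R^2$ such that $1\le\omega\le3$ and*

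$$\omega\cdot(t+w_+-w_-)-2(w_+-w_-)=g_--g_+. \tag{6}$$

*Moreover, for $G\sim\mathcal N(0,1)$, $j\in\{0,1\}$ and all $t,w_+,w_-$,*

$$\mathbb E[g_+(t,w_+,G)G^j]=\mathbb E[g_-(t,G,w_-)G^j]=0. \tag{7}$$

We shall plant in the errors of the first wave a pattern too weak to be detected, so that genuine errors can be treated as if they contained it. The second wave is then chosen so that, after pooling, the pattern cancels the difference between two slopes.

**Step 1: two auxiliary laws.** By Lemma 4.2(a) we may assume $n\ge10N$. For a small constant $\epsilon\le\epsilon_0$, put

$$\tau^2=\frac\epsilon N,\qquad\gamma^2=k\tau^2,\qquad\Delta=\min\Big\{\sqrt{\lambda_1/2},\ \frac{t_0\gamma n}{20N}\Big\}.$$

Let $J$ consist of the $4N$ units with the smallest $|\xi_{i1}|$. Since $\mathbb P(|\xi_{11}|\le10N/n)\ge4.8N/n$, with probability $1-o(1)$ all the numbers $t_i=2\Delta\xi_{i1}/\gamma$, $i\in J$, lie in $[-t_0,t_0]$. We condition on first scores with this property. On the remaining event the mechanisms simply take $S=J$.

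Independently of the curves and of one another, draw

- vectors $u_0,u_+,u_-,u_*$ with law $\mathcal N(0,I_k/k)$;
- for $i\in J$, variables $e_i,e_i'$ with law $\mathcal N(0,1/2)$, and $\zeta_i$ uniform on $[0,1]$.

Let $\omega_i$ and $g_i^\pm$ be the values of $\omega$ and $g_\pm$ at $(t_i,u_+\cdot z_i,u_-\cdot z_i)$. Set

$$a_i=\mathbb 1_{\{\zeta_i\le1/3\}},\qquad S_1=\{i\in J:a_i=1\},\qquad S=\{i\in J:\zeta_i\le\omega_i/3\}\supset S_1.$$

Let $Z$ be the matrix with rows $z_i$, $i\in S_1$. With $\psi$ extended by continuity at zero, define

$$\psi(x)=\frac{1-\sqrt{(1-18\tau^2x)_+}}{x},\qquad R=\gamma u_*-\psi(Z^\top Z)Z^\top e_{S_1}.$$

We will use the bound $x\psi(x)^2\le18\tau^2$ and the identity

$$e_{S_1}+ZR=(I-18\tau^2ZZ^\top)_+^{1/2}e_{S_1}+\gamma Zu_*. \tag{8}$$

The auxiliary law $Q_\pm$ is defined by taking $\eta=\gamma(u_0+u_\pm)$ and, for $i\in S$,

$$Y_i=\langle\theta_{\pm,\eta},X_i\rangle+e_i+e_i'+a_if_i^\pm,\qquad f_i^\pm=\{2\gamma(u_0-u_\pm)+R\}\cdot z_i+\gamma g_i^\pm. \tag{9}$$

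**Step 2: each auxiliary law is close to a two-wave model.** We treat the sign $+$; the other is symmetric. By (8), the error vector on $S_1$ is

$$e'_{S_1}+(I-18\tau^2ZZ^\top)_+^{1/2}e_{S_1}+\gamma Z\{u_*+2(u_0-u_+)\}+\gamma g^+_{S_1}. \tag{10}$$

With probability $1-o(1)$ we have $\|Z\|^2\le16N$, and hence $18\tau^2\|Z\|^2\le1$ for small $\epsilon$. On this event, given $(\mathbf X,S_1)$, the sum of the first three terms is centered Gaussian with covariance

$$\tfrac12I+\tfrac12(I-18\tau^2ZZ^\top)+9\tau^2ZZ^\top=I.$$

It is also independent of $\eta$, because $u_0-u_+$ and $u_0+u_+$ are independent. Without its last term, (10) is therefore a genuine error vector.

To remove that term we use the second moment identity (see [8]). If $D$ is a bounded random vector independent of $e'\sim\mathcal N(0,I/2)$, and $\widetilde D$ is an independent copy of $D$, then

$$\chi^2\big(\mathcal L(D+e'),\mathcal L(e')\big)=\mathbb E\exp(2D\cdot\widetilde D)-1. \tag{11}$$

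Apply this with $D=\gamma g^+_{S_1}$, conditionally on $(\mathbf X,S_1,u_0,u_+,u_*,e)$. Only $u_-$ remains random in $D$. The expected conditional divergence is

$$\mathbb E\exp\Big(2\gamma^2\sum_{i\in S_1}g_i^+\widetilde g_i^+\Big)-1, \tag{12}$$

where $\widetilde g_i^+$ is computed from an independent copy $\widetilde u_-$.

Let $\Lambda$ be the Gram matrix of $(u_+,u_-,\widetilde u_-)$, and let $\phi_\Lambda$ be the $\mathcal N(0,\Lambda)$ density. Integration over $z_i$ gives

$$\Psi_i(\Lambda):=\mathbb E_{z_i}[g_i^+\widetilde g_i^+]=\int g_+(t_i,x,y)\,g_+(t_i,x,y')\,\phi_\Lambda(x,y,y')\,dx\,dy\,dy'.$$

At $\Lambda=I_3$, the first derivatives of $\phi_\Lambda$ with respect to $\Lambda$ are quadratic polynomials times $\phi_{I_3}$. Every monomial of degree at most two has degree at most one in $y$ or in $y'$. By (7), $\Psi_i$ and its gradient therefore vanish at $I_3$. Since $g_+$ is bounded, $\Psi_i$ is bounded and has uniformly bounded second derivatives near $I_3$. Consequently,

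$$|\Psi_i(\Lambda)|\le C\min(1,\|\Lambda-I_3\|^2).$$

Put $\Xi=k\min(1,\|\Lambda-I_3\|^2)$. Bernstein's inequality gives $\mathbb P(\Xi>x)\le Ce^{-cx}$. The $z_i$ are independent, and

$$\mathbb E_{z_i}\exp(2\gamma^2g_i^+\widetilde g_i^+)\le1+2\gamma^2|\Psi_i(\Lambda)|+C\gamma^4.$$

For small $\epsilon$, (12) is thus at most

$$\mathbb E\exp(C\epsilon\,\Xi+CN\gamma^4)-1\le C\epsilon+o(1).$$

Here we used $N\gamma^4\le k^2/N\to0$, which holds because $\alpha>1$. It follows that the law of $(\eta,\mathbf X,S_1,Y_{S_1})$ under $Q_+$ is within $C\sqrt\epsilon+o(1)$ in TV of its law under model (1), with slope $\theta_{+,\eta}$ and $\eta\sim\mathcal N(0,2\tau^2I_k)$.

For each fixed $\eta$, define $q_{+,\eta}\in\mathcal M_2$ as follows. Its first wave is $S_1$. Its second wave is a subset $S_2$ of $J\setminus S_1$, drawn from the $Q_+$-conditional law of $S\setminus S_1$ given $(\eta,\mathbf X,S_1,Y_{S_1})$. The vector $\eta$ is a constant indexing the kernel, which reads no response outside $S_1$.

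Under $Q_+$, given $(\eta,\mathbf X,S_1,Y_{S_1},S_2)$, the errors $e_i+e_i'$ on $S_2$ are independent standard normal variables. This is because $R$ involves $e$ only through $e_{S_1}$. The second stage thus has the same transition kernel in the auxiliary and the genuine model. For the laws of the final database, we obtain

$$\mathrm{TV}(P_\pm,Q_\pm)\le C\sqrt\epsilon+o(1). \tag{13}$$

**Step 3: pooling hides the sign.** Rewrite (9) as

$$Y_i=M_i+e_i'+D_i^\pm,\qquad D_i^\pm=(a_i-\omega_i^{-1})f_i^\pm,$$

where

$$M_i=\pm\Delta\xi_{i1}+\gamma(u_0+u_\pm)\cdot z_i+e_i+f_i^\pm/\omega_i .$$

The quantity $M_i$ does not depend on the sign. Indeed, with $w_i=(u_+-u_-)\cdot z_i$, the difference of its two expressions is $\gamma\{t_i+w_i+(g_i^+-g_i^--2w_i)/\omega_i\}$, which is zero by (6). It remains to show that $D^\pm$ cannot be detected.

Let $\mathcal G=\sigma(\mathbf X,u_0,u_+,u_-,e,S)$. Given $\mathcal G$, the labels $a_i$, $i\in S$, are independent Bernoulli variables with means $\omega_i^{-1}$. Given also the labels, $R$ is Gaussian with covariance $\tau^2I_k$. Comparing this law with $\mathcal N(0,\tau^2I_k)$ bounds the conditional mutual information:

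$$\mathcal I(a;R\mid\mathcal G)\le\frac{\mathbb E|\psi(Z^\top Z)Z^\top e_{S_1}|^2}{2\tau^2}\le\frac{9k}2.$$

Put $\widehat a_i=\mathbb E[a_i\mid\mathcal G,R,(a_j)_{j<i}]$. The chain rule and Pinsker's inequality give

$$\mathbb E\sum_{i\in S}(\widehat a_i-\omega_i^{-1})^2\le9k/4. \tag{14}$$

Let $\beta=\gamma\log N$, and let $\mathcal E$ be the event that $|f_i^\pm|\le\beta$ for all $i\in J$ and both signs. This event, the $f_i^\pm$ and the $M_i$ are determined by $(\mathcal G,R)$. Given $(\mathbf X,S_1)$, the variable $f_i^\pm-\gamma g_i^\pm$ is centered normal with variance at most $C\tau^2|z_i|^2$. Also $\max_{i\in J}|z_i|^2\le2k$ with probability $1-o(1)$. Hence $\mathbb P(\mathcal E)=1-o(1)$.

Condition on a value of $(\mathcal G,R)$ in $\mathcal E$. By the chain rule and convexity, the KL divergence of $\mathcal L(e'_S+D_S^\pm)$ from $\mathcal L(e'_S)$ is at most the sum over $i$ of the expected divergences of $\mathcal L(e_i'+D_i^\pm\mid(a_j)_{j<i})$ from $\mathcal N(0,1/2)$. By (11) and $\mathrm{KL}\le\chi^2$, the $i$th divergence is at most

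$$2\beta^2(\widehat a_i-\omega_i^{-1})^2+C\beta^4.$$

By (14), the expectation of the sum on $\mathcal E$ is at most $C(k\beta^2+N\beta^4)\le Ck^2\log^4N/N=o(1)$.

The law of $(\mathcal G,R)$ is the same for both signs. So under both $Q_+$ and $Q_-$, the final database is within $o(1)$ in TV of $(\mathbf X,S,M_S+e_S')$. Together with (13), this gives $\mathrm{TV}(P_+,P_-)\le1/2$ for a small constant $\epsilon$ and large $N$.

Finally, $|S_1|$ is binomial with mean $4N/3$, and $|S|\le4N\le n/2$. Moreover $|\eta|^2\le4\epsilon r_N$ with probability $1-o(1)$. Lemma 4.2(b) gives the lower bound $c\Delta^2\ge c\min\{1,n^2r_N/N^2\}$. ∎

### 4.3. Proof of Lemma 4.1

If no set $T$ is large enough there is nothing to prove, so we may assume $K\le n$ below.

(a) We use a small-ball argument in the spirit of [11]. It suffices to treat $j\le\lceil\log n\rceil$, since the eigenvalues are ordered and $(m/n)^{2/\lceil\log n\rceil}\ge e^{-2}$. We may also assume $\max_i|g_i|\le n$, which fails with probability at most $Cn^{-2}$.

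Put $t=c_0(m/n)^{1/j}$. If the $j$th smallest eigenvalue is below $t^2$, there is a $K\times j$ matrix $O$ with orthonormal columns such that $|O^\top g_i|^2\le2jt^2$ for at least $m/2$ indices. Such matrices have a $t/(2n)$-net in operator norm with at most $e^{CKj\log n}$ elements. Some $O$ in this net then satisfies $|O^\top g_i|\le2t\sqrt j$ for at least $m/2$ indices.

For fixed $O$ and $i$, bounding the Gaussian density by its maximum shows that this event has probability $p\le(2\sqrt e\,t)^j$. For small $c_0$ we get $p\le m/(2e^2n)$. The probability of at least $m/2$ occurrences is at most $(2enp/m)^{m/2}\le e^{-m/2}$. A union bound over the net, $j$ and $m\ge CK\log^2n$ proves (a).

(b) Take $K=\lceil(\nu^{-1}\log n)^{1/\alpha}\rceil$. Write $X_i=X_i'+X_i''$, where $X_i'$ is the projection on $v_1,\dots,v_K$, and mark the corresponding covariance operators in the same way.

By Chevet's inequality, $\|m\Gamma''_T\|^{1/2}$ has mean at most $(\sum_{j>K}\lambda_j)^{1/2}+(m\lambda_{K+1})^{1/2}$. It is a $\lambda_{K+1}^{1/2}$-Lipschitz function of the scores. Concentration and a union bound over at most $n^m$ sets of each size give, with probability at least $1-Cn^{-2}$,

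$$\|\Gamma_T''\|\le C(K^{1-\alpha}/m+K^{-\alpha}\log n)\le C\nu\qquad\text{whenever }m\ge K.$$

Also $\widehat\Gamma'\preceq C\Gamma'$ with probability at least $1-Ce^{-cn}$. On these events,

$$\Gamma+\widehat\Gamma\preceq C(\Gamma'+\nu I),\qquad\Gamma_T'\preceq C(\Gamma_T+\nu I).$$

By (a), $\|u\|^2_{\Gamma'}\le C(n/m)^{2/j}\|u\|^2_{\Gamma_T'}$ on a subspace of codimension less than $j$. For $j>K$, take the orthogonal complement of $v_1,\dots,v_K$. Combining these inequalities proves (b). ∎

### 4.4. Proof of Lemma 4.2

(a) Take $\Delta=0$ and $\eta$ uniform on $\{\pm\sqrt{\epsilon_0/N}\}^k$. Neighbouring vertices give laws at KL divergence $2\epsilon_0$. By Assouad's argument [18], the Bayes quadratic risk for $\eta$ is at least $cr_N$. This settles prediction. For $i>N$, the vector $z_i$ is standard normal and independent of $\eta$ and of the complete cases. So $\eta\cdot z_i$ has the same Bayes risk, and there are at least $n/2$ such indices.

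(b) Apply Lemma 4.1(a) to the first $k+1$ scores, with $j=1$ and $T$ the complement of $S$. With probability $1-o(1)$,

$$\frac1n\sum_{i\notin S}\langle\theta_{+,\eta}-\theta_{-,\eta'},X_i\rangle^2\ge c\Delta^2\qquad\text{for all }\eta,\eta'.$$

The squared $\Gamma$-distance between these slopes is always at least $4\Delta^2$. Given a procedure, guess the sign of the family closest to its output. On the event above, a wrong guess entails a loss of at least $c\Delta^2$. The two error probabilities sum to at least $1/2$, and all excluded events have probability $o(1)$. ∎

### 4.5. Proof of Lemma 4.3

Write $w=w_+-w_-$. For a quadratic polynomial $p_t$, set

$$\omega=2+(t+w)p_t(w)\mathbb 1_{\{|w|\le1\}}.$$

The left side of (6) is then the bounded function $F(w)=2t+(t+w)^2p_t(w)\mathbb 1_{\{|w|\le1\}}$.

Let $G_+,G_-$ be independent standard normal variables and $W=G_+-G_-$. Choose $p_t$ so that $\mathbb E[F(W)W^j]=0$ for $j=0,1,2$. This linear system has matrix

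$$\big(\mathbb E[(t+W)^2W^{i+j}\mathbb 1_{\{|W|\le1\}}]\big)_{0\le i,j\le2},$$

which is positive definite and continuous in $t$. Its right side is $O(t)$. So the coefficients of $p_t$ are $O(t)$, and $1\le\omega\le3$ for $|t|\le t_0$ if $t_0$ is small.

Since $\mathbb E[G_\pm\mid W]=\pm W/2$ and $\mathbb E[G_+G_-\mid W]=1/2-W^2/4$, the variable $F(W)$ is orthogonal to $1$, $G_+$, $G_-$ and $G_+G_-$. Put $F_j(x)=\mathbb E[F(x-G)G^j]$ and

$$g_-=F_0(w_+)+\sqrt{\pi/2}\,\operatorname{sign}(w_-)F_1(w_+),\qquad g_+=g_--F(w).$$

These functions are bounded and satisfy (6). The four orthogonality relations give (7) for $g_-$. For $g_+$, (7) follows from the definition of $F_0,F_1$ and from $\mathbb E|G|=\sqrt{2/\pi}$. ∎

### 4.6. Proof of Theorem 2.2: upper bound

If $B^2\ge k$, Theorem 2.1 applies. Otherwise we have $B\le N^{1-1/\alpha}/\log^4N$. For $\alpha\ge4/3$ and large $N$, this follows from $\sqrt k\le N^{3/14}$ and $1-1/\alpha\ge1/4$.

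As in Section 4.1, assume $n\le N^2$ and work on the event of Lemma 4.1(b), now with $\nu=1/N$. This event depends only on $\mathbf X$, and the lemma applies to every $T_b$ with $b\in\mathcal B$. When $|S|\ge N$, we have $\sum_{b\in\mathcal B}N_b\ge N/2$.

With $A_b=\Gamma_{T_b}+\nu I$,

$$\widehat\theta_b-\theta=-\nu A_b^{-1}\theta+\frac1{N_b}A_b^{-1}\sum_{i\in T_b}\varepsilon_iX_i.$$

The first term satisfies

$$\|\nu A_b^{-1}\theta\|^2_{\widehat\Gamma}\le C(n/N_b)^2\nu^2\langle A_b^{-1}\theta,\theta\rangle\le CB^2n^2/N^3.$$

The same bound holds for any weighted average of these terms.

For the second term, put

$$E_b=\mathbb 1_{\{b\in\mathcal B\}}\widehat\Pi_k\widehat\Gamma^{1/2}A_b^{-1}\sum_{i\in T_b}\varepsilon_iX_i.$$

These are martingale differences, because $T_b$ is chosen before its responses are seen. By Lemma 4.1(b) and the min-max principle, the $j$th largest eigenvalue of $\widehat\Gamma^{1/2}A_b^{-1}\widehat\Gamma^{1/2}$ is at most $C(n/N_b)^{2/j}$. For $b\in\mathcal B$, the conditional mean of $\|E_b\|^2$ is therefore at most

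$$CN_b\sum_{j\le k}(n/N_b)^{2/j}\le C(kN_b+n^2/N_b).$$

Here we used $\sum_{j\le k}x^{2/j}\le x^2+x\log x+e^2k$ for $x\ge1$. Summing over the waves gives

$$\frac4{N^2}\,\mathbb E\Big\|\sum_bE_b\Big\|^2\le C\Big(r_N+\frac{B^2n^2}{N^3}\Big).$$

Finally, $\|(I-\widehat\Pi_k)\theta\|^2_{\widehat\Gamma}\le\widehat\lambda_{k+1}$, where $\widehat\lambda_j$ are the eigenvalues of $\widehat\Gamma$. Ky Fan's principle gives

$$\mathbb E\widehat\lambda_{k+1}\le\frac2k\,\mathbb E\sum_{j>k/2}\widehat\lambda_j\le\frac2k\sum_{j>k/2}\lambda_j\le Cr_N.$$

Adding the three contributions proves the upper bound.

### 4.7. Proof of Theorem 2.2: lower bound

By monotonicity in $B$, we may assume $B^2\le k$. Put $\ell=\lfloor k/B\rfloor\ge\max(B,\sqrt k/2)$ and $m=\lceil N/B\rceil$. For a small constant $h_0\le1$, put

$$h=\frac{h_0}{\sqrt N},\qquad\Delta=\min\Big\{\sqrt{\lambda_1/2},\ \frac{hn}{18m}\Big\},\qquad n'=\lceil18m\Delta/h\rceil\le n.$$

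In view of Lemma 4.2(a), it suffices to prove the lower bound $c\Delta^2$ when $\Delta^2\ge100r_N$. In this case $180Bm\le n'\le N^2$ for large $N$. Only the first $n'$ units will be eligible for selection.

We use the first $B\ell$ coordinates of $z_i$ and $\eta$, divided into $B$ blocks of length $\ell$. The other coordinates of $\eta$ are zero. Let $\eta\sim\mathcal N(0,\tau^2I_{B\ell})$, with $\tau^2=\epsilon_0/N$.

**Step 1: the mechanisms.** In the spirit of [10, 12], we select units for which the two hypotheses predict nearly the same response. A fixed sample contains few such units, so the predictions must be moved between waves. We do this by revealing one block of $\eta$, up to a reflection.

The history starts with $\mathbf X$. Under the sign $\pm$, the law of $\eta$ given the history will be $\mathcal N(\mu^\pm,\Sigma)$. The quantities $\mu^+,\mu^-,\Sigma$ are all functions of the history, with initial values $0,0,\tau^2I$. Write $x=(\mu^+-\mu^-)/2$. Round $b$ has two parts.

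1. Reveal $G_b$, the $b$th block of $\pm(\eta-\mu^\pm)$. Under both signs its conditional law is $\mathcal N(0,\Sigma_{bb})$. Gaussian conditioning updates $\Sigma$ in the same way under both signs, and adds $\Sigma_{\cdot b}\Sigma_{bb}^{-1}G_b$ to $x$. Call the new value $x_b$.

2. Let $S_b$ be the $m$ unused eligible units with the smallest $|W_i|$, where $W_i=\Delta\xi_{i1}+x_b\cdot z_i$, and reveal their responses. Let $Z_b$ have rows $z_i$, $i\in S_b$. The two conditional laws of these responses are Gaussian, with common covariance $I+Z_b\Sigma Z_b^\top$ and means differing by $2W_{S_b}$. Conditioning again updates $\Sigma$ identically, and adds $-\Sigma Z_b^\top(I+Z_b\Sigma Z_b^\top)^{-1}W_{S_b}$ to $x$. This vector has norm at most $\tau|W_{S_b}|/2$.

For a fixed sign and a fixed $\eta$, these rules define a mechanism $q_{\pm,\eta}\in\mathcal M_B$, with $N\le|S|=Bm\le n/2$.

**Step 2: three likely events.** Let $A(x)=\{i\le n':|\Delta\xi_{i1}+x\cdot z_i|\le h\}$. If $|x|\le\Delta$, a given eligible unit belongs to $A(x)$ with probability at least $h/(3\Delta)$. Conditioning on $z_i$ shows that it belongs to $A(x)\cap A(x')$ with probability at most $2h^2/(\Delta|x-x'|)$.

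We use the relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1]. For a class of sets of VC dimension $v$, they imply that, with probability at least $1-1/n'$, every set of probability $p$ contains between $n'p/2-Cv\log n'$ and $2n'p+Cv\log n'$ of $n'$ i.i.d. points. Intersections of four half-spaces in dimension at most $k+1$ have $v\le Ck$, and $k\log N=o(m)$. So with probability $1-o(1)$, simultaneously in $x$ and $x'$,

$$|A(x)|\ge2m\ \text{ if }|x|\le\Delta,\qquad|A(x)\cap A(x')|\le\frac{Cmh}{|x-x'|}+Ck\log N. \tag{15}$$

With probability $1-o(1)$, every block $z_i^{(b)}$, $i\le n'$, also has squared norm at most $2\ell$.

Next, the increments of $x$ in part 1 are martingale differences. Their conditional covariances are the corresponding decreases of $\Sigma$, whose traces sum to at most $k\tau^2\le r_N$. By the maximal inequality, with probability at least $1-4r_N/\Delta^2\ge0.96$,

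$$\text{all partial sums of these increments have norm at most }\Delta/2. \tag{16}$$

Finally, let $s<j$. Block $j$ of $x_j-x_s$ equals $G_j$ plus a vector determined by the earlier history. Just before $G_j$ is revealed,

$$\Sigma_{jj}^{-1}\preceq\tau^{-2}I+\sum_{i\text{ used}}z_i^{(j)}z_i^{(j)\top},$$

since conditioning on the other blocks can only decrease the covariance. At most $2N$ units are used. On the event that the blocks have squared norm at most $2\ell$, the arithmetic–geometric mean inequality bounds the conditional density of $G_j$ by $(CN)^{\ell/2}$. For small $c$, any ball of squared radius $c\ell/N$ then has conditional probability at most $e^{-\ell}$. Block $j$ of $x$ never changes afterwards, because the corresponding rows of $\Sigma$ vanish. A union bound over $(s,j)$, followed by summation over $s<j\le b$, gives with probability $1-o(1)$

$$|x_b-x_s|^2\ge c(b-s)\ell/N\qquad\text{for all }s<b. \tag{17}$$

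**Step 3: suitable units never run out.** On (15)–(17), we show by induction that $S_b\subset A(x_b)$. Suppose this holds for the earlier waves. Their increments in part 2 have total norm at most $B\tau h\sqrt m/2\le\sqrt{r_N}\le\Delta/2$. By (16), $|x_b|\le\Delta$, and so $|A(x_b)|\ge2m$. The number of units of $A(x_b)$ already used is at most

$$\sum_{s<b}|A(x_b)\cap A(x_s)|\le Cmh_0\sqrt{B/\ell}+CBk\log N\le m.$$

The last inequality holds for small $h_0$ and large $N$, because $B\le\ell$ and $B^2k\log N\le k^2\log N=o(N)$. At least $m$ unused units remain in $A(x_b)$, which completes the induction.

Stop the history just before the responses of the first wave with $S_b\not\subset A(x_b)$. Under the sign $+$, stopping occurs with probability at most $0.04+o(1)$. Part 1 contributes nothing to the KL divergence between the stopped histories, and part 2 contributes at most $2mh^2$ per wave. The total is at most $4h_0^2$. By Pinsker's inequality, the full histories satisfy

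$$\mathrm{TV}\le0.04+\sqrt2\,h_0+o(1)\le1/2.$$

They contain the wave labels, so Lemma 4.2(b) gives $\mathcal R^{\rm wave}(\mathcal M_B)\ge c\Delta^2$. Since $\Delta^2\asymp\min\{1,B^2n^2/N^3\}$, combining this with Lemma 4.2(a) proves the theorem. ∎

### 4.8. Proof of Theorem 2.3

Lemma 4.2 covers both losses, so the lower bounds are unchanged. The upper bounds were proved for $\|\bar\theta-\theta\|^2_{\widehat\Gamma}$, with $\bar\theta$ in the unit ball. Lemma 4.1(b), with $T=\{1,\dots,n\}$, $\nu=r_N$ and $j=1$, gives

$$\|\bar\theta-\theta\|_\Gamma^2\le C\|\bar\theta-\theta\|^2_{\widehat\Gamma}+Cr_N$$

outside an event of probability $Cn^{-2}$. On that event the loss is at most $4\lambda_1$. ∎
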